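\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}\ \ }
\newcommand{\pf}{\par\smallskip\noindent Proof:\ \ }
\newcommand{\eop}{\hfill$\Box$\par}
\begin{document}

\begin{center}
{\Large\bf On the Minimal Testing Dimension for Robust Stability\\[3pt]
of Interval Transfer Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\small\noindent{\bf Abstract:} A testing set of a plant family is a closed
subfamily such that every linear time-invariant controller stabilizing it
stabilizes the whole family. Wang, Wang, Yu and Liu gave an $n$-dimensional
testing set for fractions of $n\times n$ interval polynomial matrices. We
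determine how far this reduction extends to $n\times n$ matrices of independent,
strictly proper interval transfer functions, for which the classical tests have
dimension $n^2$. Dimension $2n$ always suffices. Dimension at least $2n-1$ is
needed for \emph{every} robustly stabilizable family whose entries are nonzero
and have an uncertain second-highest denominator coefficient. For $n\ge2$, a
matrix of first-order lags needs exactly $2n$, and it needs $n^2$ if the test
must be a finite union of polytopes. We find both worst-case dimensions for every
pattern of uncertain numerators and denominators. For compact semialgebraic
families with finitely many possible poles on the imaginary axis, the worst-case
dimension is $2n$ for independent entries, $3n-1$ for independent rows, and
$4n-2$ in general.}

\medskip
{\small\noindent{\bf Keywords:} Robust Stability, Interval Transfer Matrices,
Testing Sets, Box Theorem, Lower Bounds.}

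\section{Introduction}

A controller for an uncertain plant has to stabilize a continuum of systems.
Extremal theorems replace this continuum by a subfamily of low dimension, chosen
before the controller is known. This paper asks how low that dimension can be.

Kharitonov \cite{khar} reduced the stability of an interval polynomial to that of
four of its members. For polytopes of polynomials one checks the edges
\cite{bart}. The Box Theorem of Chapellat and Bhattacharyya \cite{box} gives 32
segments of a scalar interval plant that decide robust stability for every
controller.

In the multivariable case, Kokame and Mori \cite{koka} treated interval
polynomial matrices. Kamal and Dahleh \cite{kama} treated plants that are
fractions of two $n\times n$ interval polynomial matrices, and obtained a test of
dimension $2n$. Wang, Wang, Yu and Liu \cite{wang} (see also \cite{wang0})
lowered it to $n$. They call this dimension minimal, but give no lower bound.

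A scalar interval plant has a second natural multivariable version, in which each
input--output channel is an interval plant of its own:
\begin{equation}\label{model}
G(s)=\bigl(g_{kl}(s)\bigr)_{p\times m},\qquad
g_e(s)=\frac{b_e(s)}{d_e(s)},\qquad e=(k,l).
\end{equation}
Here $d_e$ has a fixed degree $r_e\ge1$ and a positive leading coefficient, and
$\deg b_e<r_e$. All coefficients range independently over compact intervals,
which may be single points. Each entry is a separate subsystem, realized in
controller canonical form. We reserve the name \emph{interval transfer matrix}
for (\ref{model}). The Box Theorem, applied entry by entry, leaves one free
segment in each entry. This gives extremal manifolds of the kind studied in
\cite{cdb,ckb}, of dimension $n^2$ when $p=m=n$. We know of no earlier
controller-independent test of lower dimension for this model.

\hd{Assumption A:} Each member of the plant family is stabilizable and
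detectable.

\medskip
If this fails, one member that cannot be stabilized is already a testing set. We
therefore impose Assumption A throughout.

We show that the worst-case answer for (\ref{model}) is $2n$ when $n\ge2$.
Theorem 1 gives an explicit testing set of dimension at most $2n$. Theorem 2
shows that $2n-1$ dimensions are needed whenever the family is robustly
stabilizable and each entry is nonzero with an uncertain coefficient of
$s^{r_e-1}$ in $d_e$. Theorem 3 gives exact worst-case values. It implies that no
general reduction below $n^2$ is possible with finitely many polytopes, so that
for $n\ge3$ an optimal test must in general be curved. It also supplies the lower
bound missing from \cite{wang}, when the degrees are unrestricted. Theorem 4
treats semialgebraic parameter dependence.

Several ingredients are classical. First-order conditions for the boundary of a
value set were used by Zeheb \cite{zeheb} and by Polyak and Kogan \cite{polyak}.
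Their critical sets are computed from the given characteristic polynomial, and so
depend on the controller. Worst-case phases of the form ``row phase plus column
phase'' occur for entrywise disc uncertainty in the work of Kouvaritakis and
Latchman \cite{kouv}. A multilinear family with an isolated unstable point is due
to Ackermann, Hu and Kaesbauer \cite{acker}.

Section 2 collects definitions and lemmas. The criterion is proved in Section 3
and the lower bounds in Section 4. Section 5 deals with nonlinear dependence.
Sections 6--8 contain an example, a discussion and the conclusions.

\section{Preliminaries}

We write $j=\sqrt{-1}$ and $\Cp=\{s:\re s\ge0\}$. The superscript $T$ denotes
transposition without conjugation.

\hd{Definition 2.1} A \emph{plant family} is a real realization
$(A(q),B(q),C(q))$ that depends continuously on $q$ in a compact set
$Q\subset\mathbb R^N$. Its $p\times m$ transfer matrix is $G(s,q)$. For
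(\ref{model}), $Q$ is the box of coefficients. A \emph{controller} is a real
finite-dimensional linear time-invariant system with proper transfer matrix
$K(s)$, connected in positive feedback. It \emph{stabilizes} $q$ if the
closed-loop characteristic polynomial $\chi(s,q)$ has no zero in $\Cp$. The
family is \emph{robustly stabilizable} if one controller stabilizes all of $Q$.

A closed set $T\subset Q$ is a \emph{testing set} if every controller that
stabilizes all of $T$ stabilizes all of $Q$. Let $\kappa$ be the infimum of the
Hausdorff dimensions of the testing sets. For (\ref{model}), let
$\kappa_{\rm pol}$ be the least dimension of a testing set that is a finite union
of polytopes.

\hd{Definition 2.2} Regard the entry $(k,l)$ as an edge joining row $k$ to column
$l$ in a bipartite graph. For a set $S$ of entries, $\rk S$ is the number of
edges of a spanning forest of $S$, and $\operatorname{mat}S$ is the largest size
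of a matching in $S$. Put
\[
U(S)=\{(\alpha_k+\beta_l)_{(k,l)\in S}:\ \alpha\in\mathbb R^p,\
\beta\in\mathbb R^m\}.
\]

A vector lies in $U(S)$ exactly when its alternating sum around every cycle is
zero. Its values on a spanning forest are arbitrary and determine the other
values, so $\dim U(S)=\rk S$. The same is true of sums modulo $\pi$, and of
products $y_kx_l$ of nonzero complex numbers.

\medskip
The upper bounds use the closed-loop transfer matrix and its
$\ell_\infty\to\ell_1$ norm,
\begin{equation}\label{H}
H=\begin{pmatrix}I_m&-K\\-G&I_p\end{pmatrix}^{-1},\qquad
\|H\|_*=\max\{\re u^THv:\ |u_a|=|v_a|=1\mbox{ for all }a\}.
\end{equation}
The matrix $H(s,q)$ is continuous wherever $\chi(s,q)\neq0$.

\hd{Lemma 1} Let $T\subset Q$ be closed and meet every connected component of
$Q$. Suppose that, for each controller, the following holds for all but finitely
many $\omega>0$: if $\chi(j\omega,\cdot)$ has no zero on $Q$, then
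$\|H(j\omega,\cdot)\|_*$ attains its maximum over $Q$ at a point of $T$. Then $T$
is a testing set.

\pf Suppose a controller stabilizes $T$ but not $Q$. Since it stabilizes some
plant, it is stabilizable and detectable. By connectedness, some $\chi(\cdot,q)$
has an imaginary zero. By compactness there is a largest $\omega_0\ge0$ such that
$\chi(j\omega_0,q_0)=0$ for some $q_0$. Output feedback preserves stabilizability
and detectability, so $j\omega_0$ is a pole of $H(\cdot,q_0)$. Hence
$\max_Q\|H(j\omega,\cdot)\|_*\to\infty$ as $\omega\downarrow\omega_0$. For
$\omega>\omega_0$ close to $\omega_0$ this maximum is attained in $T$. But $H$ is
bounded on the compact set $j[\omega_0,\omega_0+1]\times T$. \eop

\hd{Lemma 2} Let $G,K$ be complex matrices for which the inverse in (\ref{H})
exists, and let $u,v$ attain $\|H\|_*$. Let $x$ consist of the first $m$
components of $Hv$, and $y$ of the last $p$ components of $H^Tu$. Regard
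$h=u^THv$ as a function of $G$.

(a) No component of $x$ or $y$ is zero.

(b) The differential of $h$ is $y^T(dG)x$. If $\Delta x=0$ or $y^T\Delta=0$, then
$h(G+\Delta)=h(G)$ whenever the left side is defined.

\pf Suppose $(Hv)_a=0$. Then $u,v$ remain optimal as $u_a$ runs over the unit
circle. Choose $c$ with $H_{ac}\ne0$. Optimality in $v_c$ forces $(H^Tu)_cv_c$ to
be real, yet this number runs over a circle of positive radius. So $Hv$ has no
zero component, and by symmetry neither has $H^Tu$. Part (b) follows from
$H'-H=H'\widehat\Delta H=H\widehat\Delta H'$, where $H'$ belongs to $G+\Delta$
and $\widehat\Delta=\left(\begin{smallmatrix}0&0\\ \Delta&0\end{smallmatrix}\right)$.
\eop

\medskip
The lower bounds use controllers with a narrow resonance. Let $\omega,\zeta>0$
and let $f$ be real rational without poles in $\Cp$. If $s\in\Cp$ and
$\im s\ge0$, then
\begin{equation}\label{root}
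s^2+\omega^2=\zeta sf(s)\quad\Longrightarrow\quad
\re f(s)\ge0\ \mbox{ and }\ |s-j\omega|\le\zeta|f(s)|.
\end{equation}
Indeed, $s\ne0$, $\re(s+\omega^2/s)\ge0$ and $|s|\le|s+j\omega|$. Also, every
complex matrix is the value at $j\omega$ of a real stable filter
$(M_0+M_1s)/(s+1)$. For vectors $x,y$ we denote these filters by $X(s),Y(s)$.

\hd{Lemma 3} Let the family be robustly stabilizable. For all sufficiently large
$\omega$, and all $x\in\mathbb C^m$, $y\in\mathbb C^p$, every testing set
contains a maximizer over $Q$ of $\re y^TG(j\omega,q)x$.

\pf Let $K_1$ stabilize $Q$. The matrix $L=GK_1(I-GK_1)^{-1}$ is stable and
strictly proper, so $\|sL(s,q)\|\le M$ on $\Cp\times Q$ for some $M$. Take
$\omega$ larger than $2M$ and than the moduli of all open-loop eigenvalues. Put
\[
K_0=(1-\psi)K_1,\qquad \psi(s)=2\omega s/(s+\omega)^2 .
\]
Then $I-GK_0=(I+\psi L)(I-GK_1)$ and $\|\psi L\|\le2M/\omega<1$ on $\Cp$. So $K_0$
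stabilizes $Q$, and $K_0(j\omega)=0$. The scalar system $f=Y^TG(I-K_0G)^{-1}X$ is
therefore internally stable, and $f(j\omega,q)=y^TG(j\omega,q)x$.

Let $q^*$ be a maximizer, and let $T$ be a closed set containing no maximizer.
Choose a real $c$ with $\re f(j\omega,q)<c<\re f(j\omega,q^*)$ for all $q\in T$.
Use the controller
\[
K_0+\frac{\zeta s}{s^2+\zeta cs+\omega^2}\,XY^T .
\]
The closed-loop eigenvalues in $\Cp$ are the solutions there of
$s^2+\omega^2=\zeta s(f(s,q)-c)$. Since $f$ is bounded and continuous on
$\Cp\times Q$, (\ref{root}) shows that for small $\zeta$ there is no such solution
with $q\in T$. At $q^*$ the implicit function theorem gives the solution
$s=j\omega+\frac\zeta2(f(j\omega,q^*)-c)+O(\zeta^2)$, whose real part is
positive. So $T$ is not a testing set. \eop

\hd{Lemma 4} Let the realization be Lipschitz in $q$, with every $A(q)$ Hurwitz.
Fix $q^*\in Q$ and put $\Delta(s,q)=G(s,q)-G(s,q^*)$. Let $Z(s)$ be real, proper
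and stable, with $\|Z\Delta\|\le1/2$ on $\Cp\times Q$. Suppose there are vectors
$x,y$ and numbers $\omega,c>0$ such that
\begin{equation}\label{peak}
\re\, y^T\Delta(I-Z\Delta)^{-1}x\,\big|_{s=j\omega}\le-c\,|q-q^*|^2
\qquad(q\in Q).
\end{equation}
Then some controller stabilizes exactly the set $Q\setminus\{q^*\}$. In
particular, $q^*$ lies in every testing set.

\pf We use the standard internal model structure. The controller runs a copy of
the plant $q^*$ on the plant input and subtracts its output from the plant
output. It feeds the difference back through $Z+\zeta s(s^2+\omega^2)^{-1}XY^T$.
The closed-loop eigenvalues in $\Cp$ are the solutions there of
\[
s^2+\omega^2=\zeta sf(s,q),\qquad f=Y^T\Delta(I-Z\Delta)^{-1}X .
\]
At $q^*$ we have $f=0$, so $j\omega$ is a solution. The resolvents of the $A(q)$
are uniformly bounded on $\Cp$. Hence $|f|$ and $|\partial f/\partial s|$ are at
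most $M|q-q^*|$ there, for some $M$. By (\ref{root}) and (\ref{peak}), a solution
with $\im s\ge0$ satisfies
\[
0\le\re f(s,q)\le(-c+\zeta M^2)\,|q-q^*|^2 .
\]
For $\zeta<c/M^2$ this forces $q=q^*$. \eop

\medskip
The last lemma finds a curved piece on the convex hull of the value set of an
entry, whatever the numerator uncertainty is.

\hd{Lemma 5} Let $R_b\ne\{0\}$ and $R_d$ be axis-parallel rectangles in
$\mathbb C$, possibly degenerate. Suppose the left side of $R_d$ has positive
length and lies in $\{\rho(1+j\tau):|\tau|\le1/50\}$, where $\rho>0$. Then
$V=\{b/d:b\in R_b,\ d\in R_d\}$ contains a nondegenerate circular arc, each point
of which is the unique maximizer over $V$ of $\re(e^{j\theta}g)$ for some
$\theta$.

\pf Let $w_a=|w_a|e^{j\phi_a}$ be the distinct nonzero corners of $R_b$. The set
$w_a/R_d$ lies in the disc with diameter $[0,w_a/\rho]$. So $V$ lies in the convex
hull $W$ of these discs, and
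\[
\sigma(\theta):=\max_{g\in W}\re(e^{j\theta}g)=\max_a\sigma_a(\theta),\qquad
\sigma_a(\theta)=\frac{|w_a|}{\rho}\cos^2\frac{\theta+\phi_a}2 .
\]
There are at most four corners, so some $\theta_1$ is at distance at least
$\pi/4$ from every $-\phi_a$, modulo $2\pi$. Then
$\sigma(\theta_1)\le\cos^2(\pi/8)\max\sigma$.

Let $\rho(1+j\tau)$ be the midpoint of the left side of $R_d$. Since
$e^{2\pi/50}\cos^2(\pi/8)<1$, the function $e^{\tau\theta}\sigma(\theta)$ attains
its maximum over $[\theta_1,\theta_1+2\pi]$ at an interior point $\theta_2$. If
$\sigma_a(\theta_2)=\sigma(\theta_2)$, then $e^{\tau\theta}\sigma_a(\theta)$ also
has a positive maximum there. Differentiation gives
$\tan((\theta_2+\phi_a)/2)=\tau$. This determines $\phi_a$ modulo $2\pi$, and then
$\sigma(\theta_2)$ determines $|w_a|$. So only one index $a$ attains $\sigma$ at
$\theta_2$, and the same holds for nearby $\theta$. For these $\theta$ the unique
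maximizer over $W$ is the support point of that disc,
\[
\frac{w_a}{\rho\,\bigl(1+j\tan\frac{\theta+\phi_a}2\bigr)} .
\]
For $\theta$ near $\theta_2$ these points lie in $V$ and form an arc. \eop

\section{Robust Stability Criterion}

In this section the family is (\ref{model}). The values at $j\omega$, $\omega>0$,
of an interval polynomial fill an axis-parallel rectangle \cite{dasg}. Its corners
are the values of the four Kharitonov vertices, and its sides are the values of
the four Kharitonov edges. Along an edge, either the even part or the odd part of
the polynomial stays fixed.

An \emph{extremal segment} of an entry pairs a Kharitonov edge of $b_e$ with a
Kharitonov vertex of $d_e$, or conversely. A \emph{cell} is obtained by choosing
for each entry either a pair of vertices or an open nondegenerate extremal
segment. Entries of the second kind are \emph{free}, with affine parameters
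$t_e\in(0,1)$. The classical criterion is as follows.

\hd{Proposition 1} (\cite{box}; compare \cite{cdb}) The union of all cells is a
testing set.

\medskip
We now select a smaller set. A free entry is \emph{curved} if its denominator
moves and the fixed (even or odd) part of that denominator is not the zero
polynomial. Otherwise it is \emph{straight}. A cell is \emph{admissible} if no
free entry is identically zero and the straight entries form a matching.

Consider the even and odd parts of all Kharitonov vertices and the directions of
all Kharitonov edges. Let $\Omega$ be the set of $\omega>0$ such that no nonzero
polynomial in this list vanishes at $j\omega$. It omits only finitely many
positive numbers. For $\omega\in\Omega$, evaluate at $j\omega$ and let a dot
denote $\partial/\partial t_e$. For a free entry that is not identically zero,
\[
\dot g_e=\dot b_e/d_e\quad\mbox{or}\quad\dot g_e=-b_e\dot d_e/d_e^2,
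\]
and $\dot g_e\ne0$ wherever $d_e\ne0$. A straight entry moves on a straight line.
For a curved entry, $d_e$ moves on a line that misses the origin, so
$\arg\dot g_e$ takes each value modulo $\pi$ at most twice.

A point of an admissible cell is \emph{aligned} if, for some $\omega\in\Omega$, no
$d_e(j\omega)$ is zero and there are real $\alpha_k,\beta_l$ with
\begin{equation}\label{align}
\arg\dot g_{kl}(j\omega)\equiv\alpha_k+\beta_l\pmod\pi
\qquad\mbox{for every free entry }(k,l).
\end{equation}
Let $T_*$ be the closure of the set of aligned points. It is semialgebraic and
does not depend on the controller. It is nonempty, because a cell with no free
entry is aligned.

Let $E_d,E_b$ be disjoint sets of entries. The family has \emph{pattern}
$(E_d,E_b)$ if the denominators outside $E_d$ are fixed and the numerators outside
$E_d\cup E_b$ are fixed. Put
\[
\delta(E_d,E_b)=\max\{|S|:\ S\subset E_d\cup E_b,\ S\mbox{ has at most one cycle},\
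S\cap E_b\mbox{ is a matching}\}.
\]

\hd{Theorem 1} For an interval transfer matrix with pattern $(E_d,E_b)$ that
satisfies Assumption A, the set $T_*$ is a testing set, and
\[
\kappa\le\dim T_*\le\delta(E_d,E_b)\le p+m,\qquad
\kappa_{\rm pol}\le|E_d|+\operatorname{mat}E_b .
\]

\pf We verify the hypothesis of Lemma 1. Fix a controller and $\omega\in\Omega$
such that $j\omega$ is not an eigenvalue of the controller and
$\chi(j\omega,\cdot)$ has no zero on $Q$. Everything is evaluated at $j\omega$,
and ``maximizer'' refers to $\|H\|_*$. For $v=(v',v'')$, the vector $Hv=(w,z)$ is
found from
\begin{equation}\label{sys}
d_{kl}\xi_{kl}=w_l,\qquad w=Kz+v',\qquad z_k=\sum_lb_{kl}\xi_{kl}+v_k'' .
\end{equation}
The determinant of this linear system in $(\xi,w,z)$ is a nonzero multiple of
$\chi(j\omega,q)$.

\smallskip
\emph{Step 1: some maximizer lies in a cell.} This is the argument of the Box
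Theorem. Take a maximizer and optimal $u,v$. Let $h^*$ be the value of $h=u^THv$
there, and vary one entry $e$. The numbers $b_e,d_e$ occur only in the column of
$\xi_e$, and that column contains nothing else. By Cramer's rule,
$h=\ell_1/\ell_0$ with linear forms $\ell_0,\ell_1$ in $(b_e,d_e)$. Here
$\ell_0\ne0$ on the product $P$ of the two value rectangles.

For $\eta>0$ the convex set $(\ell_1-(h^*+\eta)\ell_0)(P)$ misses $0$, by
maximality. So $0$ belongs to the polygon $(\ell_1-h^*\ell_0)(P)$ but is not
interior to it. Take a supporting line at $0$. The face of $P$ mapped into this
line has a connected edge graph, so the graph has the same image as the face.
Hence $h=h^*$ at a vertex or on an edge of $P$, that is, on a closed extremal
segment. Repeat this for each entry.

\smallskip
\emph{Step 2: at a maximizer in a cell, no $d_e$ is zero.} Suppose $d_e=0$, with
$e=(k,l)$. Then $b_e\ne0$, since (\ref{sys}) is nonsingular. Since
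$\omega\in\Omega$, the entry is free and $\dot d_e\ne0$. A change of $v_k''$
changes only $\xi_e$ in the solution of (\ref{sys}). So we may choose optimal
$u,v$ with $\xi_e\ne0$. As $w_l=0$, the pair stays optimal for every $u_l$ on the
unit circle. But $\dot w_l=\dot d_e\xi_e\ne0$, so $\re\dot h\ne0$ for some such
$u_l$. This contradicts maximality.

\smallskip
\emph{Step 3: some maximizer is aligned.} Among the maximizers in cells, choose
one with the fewest free entries. No free entry is identically zero, since it
could be moved to an endpoint without changing $H$. By Step 2, Lemma 2 applies.
It gives vectors $x,y$ without zero components such that
\[
\re(y_kx_l\dot g_{kl})=0\qquad\mbox{for every free entry }(k,l).
\]
This implies (\ref{align}). It remains to show that the straight entries form a
matching.

Suppose $e=(k,l)$ and $e'=(k,l')$ are both straight. Then
$x_l\dot g_e+c\,x_{l'}\dot g_{e'}=0$ for a real $c\ne0$. Replace the two values by
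$g_e+\tau\dot g_e$ and $g_{e'}+c\tau\dot g_{e'}$, with the derivatives frozen, and
increase $\tau$ from $0$. These values are produced by monotone changes of
$t_e,t_{e'}$, until one parameter reaches an endpoint. By Lemma 2(b) we remain at
a maximizer. If an endpoint is reached, there are fewer free entries. If not, the
limit $\tau\to\infty$ is a maximizer in a cell with $d_e=0$. Both are impossible.
Two straight entries in one column are excluded in the same way, using
$y^T\Delta=0$. By Lemma 1, $T_*$ is a testing set.

\smallskip
\emph{Step 4: dimensions.} Let $S$ be the set of free entries of an admissible
cell. Free entries in $E_b$ are straight, so $S\cap E_b$ is a matching and
$|S|\le|E_d|+\operatorname{mat}E_b$. The closed admissible cells are polytopes
that cover $T_*$. This bounds $\kappa_{\rm pol}$.

If $S$ is a forest, the cell has dimension $|S|\le\delta(E_d,E_b)$. Otherwise,
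extend the matching of straight entries to a spanning forest $S_0$ of $S$. At an
aligned point, $\omega$ and $(t_e)_{e\in S_0}$ determine $\alpha_k+\beta_l$ modulo
$\pi$ on $S_0$, and hence on $S$. The entries of $S\setminus S_0$ are curved, so
each of their parameters has at most two possible values. The semialgebraic set of
aligned points of the cell thus has dimension at most $|S_0|+1$. Adding one edge
of $S$ to $S_0$ shows that $|S_0|+1\le\delta(E_d,E_b)$. Closure does not increase
the dimension of a semialgebraic set \cite{bcr}. Finally, a graph on $p+m$
vertices with at most one cycle has at most $p+m$ edges. \eop

\hd{Remark 1} If only numerators are uncertain, both bounds equal
$\operatorname{mat}E_b$. For an $n\times2n$ array this is $n$, as in \cite{wang}.
With uncertain denominators, many entries of one row can be free at once, but the
row phases, the column phases and the frequency determine the curved ones up to
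finitely many choices.

\section{Lower Bounds on the Testing Dimension}

The first bound applies to each individual family. Call an entry \emph{active} if
its numerator family is not $\{0\}$ and the coefficient of $s^{r_e-1}$ in $d_e$
ranges over an interval of positive length.

\hd{Theorem 2} Let an interval transfer matrix be robustly stabilizable, and let
$E$ be its set of active entries. Then $\kappa\ge\rk E$. In particular, if all
entries are active, then
\[
p+m-1\le\kappa\le p+m .
\]

\pf For $e\in E$, divide the value rectangles of $b_e$ and $d_e$ by
$(j\omega)^{r_e}$. The denominator rectangle has positive height. As
$\omega\to\infty$, it tends to the positive real interval of leading coefficients.
So we can fix $\omega$ so large that Lemma 3 applies and Lemma 5 gives an arc
$\Gamma_e$ for every $e\in E$.

Let $S$ be a spanning forest of $E$. For each $e\in S$ choose any
$\gamma_e\in\Gamma_e$, with its angle $\theta_e$. There are $x,y$ with
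$y_kx_l=e^{j\theta_{kl}}$ on $S$. The terms of
$\re y^TGx=\sum\re(y_kx_lg_{kl})$ vary independently. Hence every maximizer has
$g_e(j\omega)=\gamma_e$ for all $e\in S$. By Lemma 3, the image of any testing set
under the Lipschitz map $q\mapsto(g_e(j\omega,q))_{e\in S}$ contains
$\prod_{e\in S}\Gamma_e$. So the testing set has dimension at least $|S|$. The
upper bound is Theorem 1. \eop

\medskip
We next show that both bounds of Theorem 1 are attained for every pattern.

\hd{Theorem 3} Over all interval transfer matrices with pattern $(E_d,E_b)$,
\[
\max\kappa=\delta(E_d,E_b),\qquad
\max\kappa_{\rm pol}=|E_d|+\operatorname{mat}E_b .
\]
In particular, for $n\ge2$ and any $0<\epsilon<1$, the family
\begin{equation}\label{lags}
G(s,q)=\Bigl(\frac1{s+q_{kl}}\Bigr)_{n\times n},\qquad
q_{kl}\in[1-\epsilon,1+\epsilon],
\end{equation}
has $\kappa=2n$ and $\kappa_{\rm pol}=n^2$.

\pf Let $F\subset E_b$ be a matching and put $S=E_d\cup F$. Consider the family
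\[
g_e=\frac1{s+q_e}\ \ (e\in E_d),\qquad g_e=\frac{q_e}{(s+1)^2}\ \ (e\in F),\qquad
Q=[1-\epsilon,1+\epsilon]^S,
\]
with all other entries equal to $0/(s+1)$. Let $U_0$ be the subspace of vectors in
$U(S)$ that vanish on $F$. It has dimension $\rk S-|F|$. Define
$q^*=\Psi(\omega,\eta,q_F^*)$ by
\[
q_e^*=\omega\cot(\arctan\omega+\eta_e)\qquad(e\in E_d).
\]
Here $(\omega,\eta)$ lies in a small open ball about $(1,0)$ in
$\mathbb R\times U_0$, and $q^*_F$ is any point of $(1-\epsilon,1+\epsilon)^F$. The
map $\Psi$ is analytic. Let $\Sigma\subset Q$ be its image.

\smallskip
\emph{Step 1: every testing set contains $\Sigma$.} We apply Lemma 4 at
$q^*\in\Sigma$. Since $\eta\in U(S)$, there are $x,y$ with components of modulus
one such that
\[
y_kx_l=-j\exp\bigl(2j(\arctan\omega+\eta_{kl})\bigr)\qquad((k,l)\in S).
\]
Put $D_{kl}=y_k\Delta_{kl}(j\omega,q)x_l$. For $e\in F$, the number
$D_e=-j(q_e-q_e^*)/(1+\omega^2)$ is purely imaginary. For $e\in E_d$ we have
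$\arg(q_e^*+j\omega)=\arctan\omega+\eta_e$, so
\[
D_e=\frac{j(q_e-q_e^*)}{(q_e+j\omega)(q_e^*-j\omega)},\qquad
\re D_e=-\omega|D_e|^2 .
\]
Let $Z=\gamma Z_1$ with $\gamma>0$ small, where $Z_1$ is a real stable filter such
that $Z_1(j\omega)$ has the entry $x_ly_k$ at $(l,k)$ for $(k,l)\in F$, and zeros
elsewhere. Put $a^2=\sum_{E_d}|D_e|^2$ and $b^2=\sum_F|D_e|^2$, with $a,b\ge0$. At
$j\omega$,
\[
y^T\Delta(I-Z\Delta)^{-1}x=\sum_{e\in S}D_e+
\gamma\sum_{(k,l)\in F}\Bigl(\sum_{k'}D_{k'l}\Bigr)\Bigl(\sum_{l'}D_{kl'}\Bigr)
+O\bigl(\gamma^2(a^2+b^2)\bigr),
\]
uniformly on $Q$. Each row and each column contains at most one entry of $F$. So
the real part is at most
\[
-\omega a^2-\gamma b^2+M\gamma(ab+a^2)+M\gamma^2(a^2+b^2),
\]
with $M$ independent of $q$ and $\gamma$. Since $Mab\le b^2/4+M^2a^2$, this is at
most $-\frac\gamma2(a^2+b^2)$ for small $\gamma$. Also $a^2+b^2$ is at least a
positive constant times $|q-q^*|^2$. Thus (\ref{peak}) holds.

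\smallskip
\emph{Step 2: the dimension of $\Sigma$.} For fixed $\omega$, the map $\Psi$ is an
immersion, of rank $\dim U_0+|F|=\rk S$. Suppose $S$ has a cycle. We find a point
where the full differential of $\Psi$ is injective.

On $E_d$ we have $\eta_e=\arctan(\omega/q_e^*)-\arctan\omega$. A nonzero kernel
vector can be scaled so that $d\omega=1$. At $\omega=1$ it then satisfies
\[
d\eta_e=\frac{q_e^*}{1+q_e^{*2}}-\frac12=-\sin^2\eta_e\qquad(e\in E_d).
\]
On $F$, both $d\eta_e$ and $\eta_e$ are zero. So such a kernel vector can exist
only if $(\sin^2\eta_e)_{e\in S}\in U(S)$.

Take a shortest cycle of $S$. It has no chord. Pick an edge on it, in $F$ if
possible. The two neighbours of this edge on the cycle are not in $F$. Give them
the values $\tau$ and $-\tau$, and give the other edges of the cycle the value
$0$. The alternating sum is zero, so these values come from numbers
$\alpha_k,\beta_l$ on the vertices of the cycle. The edges of $F$ outside the
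cycle are disjoint, and each has an endpoint off the cycle. So the remaining
$\alpha_k,\beta_l$ can be chosen to give a vector $\eta\in U_0$, proportional to
$\tau$. For small $\tau\neq0$, the alternating sum of $\sin^2\eta_e$ around the
cycle is $\pm2\sin^2\tau\ne0$. At this point $\Psi$ has rank $\rk S+1$.

Hence $\kappa\ge\min\{|S|,\rk S+1\}$. If $S^*$ attains $\delta(E_d,E_b)$, take
$F=S^*\cap E_b$. Then $S\supset S^*$, and $\kappa\ge|S^*|$.

\smallskip
\emph{Step 3: finitely many hyperplanes cannot cover $\Sigma$.} Otherwise, by
analyticity, one nontrivial relation $\sum_Sc_eq_e^*=c_0$ holds on all of
$\Sigma$. Varying $q_F^*$ gives $c_e=0$ on $F$.

For $e\in E_d$ the set $F\cup\{e\}$ is a forest, so the linear form $\eta_e$ is
nonzero on $U_0$. For distinct $e,e'\in E_d$, either $F\cup\{e,e'\}$ is a forest,
or its only cycle is a four-cycle with $e,e'$ opposite. In both cases some
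$\eta\in U_0$ has $\eta_e=1$ and $\eta_{e'}=-1$. So a generic $\lambda\in U_0$ has
distinct nonzero components on $E_d$.

At $\omega=1$ and $\eta=-\tau\lambda/2$ we get
$q_e^*=\sec(\tau\lambda_e)+\tan(\tau\lambda_e)$. All Taylor coefficients of
$\sec+\tan$ are positive. Therefore $\sum_{E_d}c_e\lambda_e^i=0$ for all $i\ge1$.
Vandermonde's determinant gives $c_e=0$ on $E_d$, a contradiction.

Thus $\kappa_{\rm pol}=|S|$, and a maximum matching $F$ gives the second formula.
The family (\ref{lags}) is the case in which $E_d$ contains all entries. \eop

\hd{Remark 2} Step 1 shows that each point of $\Sigma$ is the \emph{only} unstable
member of the family for some controller. So the lower bounds of Theorem 3 also
hold for testing sets that are not closed.

\hd{Remark 3} The dimension $n$ in \cite{wang} cannot be lowered when the degrees
are unrestricted. Take $E_d=\emptyset$ and let $F$ be the diagonal. Write the
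controller from Step 1 as a right coprime fraction $C(s)A(s)^{-1}$ with $A(s)$
column reduced. Multiply corresponding columns of $A(s)$ and $C(s)$ by powers of
$s+1$, so that all columns of $A(s)$ have the same degree. Then
\[
(s+1)^2A(s)-\operatorname{diag}(q_1,\dots,q_n)\,C(s)
\]
has the form studied in \cite{wang}, with a fixed nonsingular leading coefficient.
Its determinant is unstable at exactly one point of the $n$-dimensional cube, and
this can be any prescribed interior point.

\section{Nonlinear Uncertainty Structures}

We now allow nonlinear dependence and shared parameters. Partition a nonempty set
$E$ of entries into nonempty blocks $E_1,\dots,E_\mu$. A plant family is
\emph{semialgebraic with these blocks} if:
\begin{itemize}
\item $Q=Q_1\times\dots\times Q_\mu$, and the sets $Q_i$ and the realization are
semialgebraic;
\item the entries in $E_i$ depend only on $q_i\in Q_i$, and those outside $E$ are
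fixed;
\item only finitely many points of the imaginary axis are eigenvalues of some
$A(q)$.
\end{itemize}
Let $L\subset\mathbb R^E$ be the space of vectors that are constant on each block,
and put
\[
\delta_*=1+2\rk E-\dim\bigl(U(E)\cap L\bigr).
\]

\hd{Theorem 4} Every semialgebraic family with these blocks has a semialgebraic
testing set of dimension at most $\delta_*$, and some such family has
$\kappa=\delta_*$. If $E$ contains all entries, then $\delta_*$ equals $p+m$ when
the blocks are single entries, $p+2m-1$ when they are the rows, and $2(p+m)-2$
when there is one block.

\pf We use the following facts on semialgebraic sets \cite{bcr}. They have
finitely many connected components. A semialgebraic map is $C^1$ on each piece of
some finite partition of its domain into semialgebraic $C^1$ manifolds. If all its
nonempty fibres have dimension $r$, the dimension of its domain is that of its
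image plus $r$. The points over which the fibre has a given dimension form a
semialgebraic set. A semialgebraic set with empty interior lies in the zero set of
a nonzero polynomial. Finally, $\dim(\overline W\setminus W)<\dim W$ for nonempty
semialgebraic $W$.

The vectors $(y_kx_l)_{(k,l)\in E}$, with all $x_l,y_k\ne0$, form a multiplicative
group of real dimension $2\rk E$. Scale each block of such a vector to unit
length, and let $\mathcal N$ be the set of the resulting vectors
$\nu=(\nu_1,\dots,\nu_\mu)$. Two vectors give the same $\nu$ exactly when their
quotient lies in $\exp(U(E)\cap L)$. Hence $\dim\mathcal N=\delta_*-1$.

\smallskip
\emph{Upper bound.} As in Morse theory, we control critical sets by a generic
linear perturbation. Exclude the finitely many $\omega$ for which $j\omega$ is an
eigenvalue of some $A(q)$. Let $G_i(j\omega,q_i)$ be the vector of the entries in
$E_i$. Partition $Q_i$ into manifolds on which the realization, with the other
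parameters frozen, is $C^1$. Let $\Lambda=(\Lambda_i)$ range over tuples of complex
matrices of the appropriate sizes. Consider the semialgebraic set of all
$(\Lambda,\omega,\nu,q)$, with $\nu\in\mathcal N$, such that each $q_i$ is a
critical point, on its manifold, of
\begin{equation}\label{crit}
q_i\longmapsto\re\nu_i^T\bigl(G_i(j\omega,q_i)+\Lambda_iq_i\bigr).
\end{equation}
Fix $(\omega,\nu,q)$, and let $r$ be the total dimension of the manifolds
containing the $q_i$. As every $\nu_i\ne0$, criticality imposes $r$ independent
real affine conditions on $\Lambda$. So the dimension of our set is $\delta_*$ plus
that of the space of all $\Lambda$. Its fibre over $\Lambda$ therefore has
dimension at most $\delta_*$, except on the zero set of a nonzero real polynomial.
Choose $\Lambda^0$ outside that zero set. Then $\varepsilon\Lambda^0$ is also
outside it for all $\varepsilon$ in some interval $(0,\varepsilon_0)$.

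Let $W$ consist of the pairs $(\varepsilon,q)$, $0<\varepsilon<\varepsilon_0$, such
that $q$ is critical for $\varepsilon\Lambda^0$ and some $\omega,\nu$. Then
$\dim W\le\delta_*+1$. The closed set $T=\{q:(0,q)\in\overline W\}$ has dimension
at most $\delta_*$, because $\{0\}\times T\subset\overline W\setminus W$. Add to
$T$ one point from each component of $Q$.

Fix a controller and a non-excluded $\omega$ such that $j\omega$ is not an
eigenvalue of the controller and $\chi(j\omega,\cdot)$ has no zero on $Q$. Define
$H_\varepsilon$ by (\ref{H}) at $j\omega$, with $G_i+\varepsilon\Lambda^0_iq_i$ in
place of $G_i$. As $\varepsilon\to0$, it converges to $H$ uniformly on $Q$. Let
$q^\varepsilon$ maximize $\|H_\varepsilon\|_*$. By Lemma 2, $q^\varepsilon$ is
critical for (\ref{crit}) with $\Lambda=\varepsilon\Lambda^0$ and some
$\nu\in\mathcal N$. So $(\varepsilon,q^\varepsilon)\in W$. Any limit point of
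$q^\varepsilon$ lies in $T$ and maximizes $\|H\|_*$. By Lemma 1, $T$ is a testing
set.

\smallskip
\emph{Lower bound.} Put $\varphi(s)=(1,s,s^2,s^3)^T/(s+1)^4$. Take
$g_e=q_e^T\varphi(s)$ with $q_e\in\mathbb R^4$ for $e\in E$, and zero entries
elsewhere. Let $Q_i$ be the Euclidean unit ball of the vectors
$q_i=(q_e)_{e\in E_i}$. Take $\omega>0$, and $\nu\in\mathcal N$ arising from $x,y$.
Let $q_i^*$ be the unit vector in the direction of
$(\re(\nu_e\varphi(j\omega)))_{e\in E_i}$. Then, with constants $c_i>0$,
\[
\re y^T\Delta(j\omega,q)x=\sum_ic_i\,q_i^{*T}(q_i-q_i^*)
\le-\tfrac12\sum_ic_i|q_i-q_i^*|^2 .
\]
By Lemma 4 with $Z=0$, every testing set contains $q^*$. For distinct positive
$\omega,\omega'$, the four vectors $\varphi(\pm j\omega)$, $\varphi(\pm j\omega')$
are linearly independent. So $q^*$ is well defined, and it determines $\omega$ and
then $\nu$. The semialgebraic map $(\omega,\nu)\mapsto q^*$ is thus injective, and
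its image has dimension $\delta_*$.

In the three special cases, $\rk E=p+m-1$, and $\dim(U(E)\cap L)$ is $p+m-1$, $p$
and $1$ respectively. \eop

\hd{Remark 4} For $n\ge2$, the first-order lags (\ref{lags}) already need the
largest dimension possible for semialgebraic families with independent entries.
Higher orders and nonlinear dependence within an entry do not raise it.

\section{Illustrative Example}

Take (\ref{lags}) with $\epsilon=1/2$, and the stable third-order controller
\[
K(s)=\frac{s(s+1)}{n^2(100s^3+100s^2+101s+100)}\,\mathbf 1\mathbf 1^T,
\]
where $\mathbf 1$ is the vector of ones. Put $a_e=q_e-1$. The closed-loop
eigenvalues in $\Cp$ are the solutions there of
\[
s^2+1=\frac{s\,f(s)}{100n^2},\qquad f(s)=-\sum_e\frac{a_e}{(s+1)(s+q_e)} .
\]
On $\Cp$ we have $|f|\le2\sum|a_e|$ and $|f'|\le6\sum|a_e|$. Also
\[
\re f(j)=-\sum_e\frac{a_e^2}{2(1+q_e^2)}\le-\frac2{13}\sum_ea_e^2 .
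\]
By (\ref{root}) and $(\sum|a_e|)^2\le n^2\sum a_e^2$, a solution in $\Cp$ requires
\[
0\le\Bigl(\frac{12}{100}-\frac2{13}\Bigr)\sum_ea_e^2 ,
\]
so all $a_e=0$. In that case $\pm j$ are solutions. Thus $K$ stabilizes every
plant of the $n^2$-dimensional cube except its centre. No test on proper faces
detects this.

Theorem 1 describes the interior points that suffice instead. Put
$z_{kl}=q_{kl}+j\omega$. A point of the open cube is aligned when, for some
$\omega>0$,
\[
\Bigl(\frac{z_{11}z_{kl}}{z_{1l}z_{k1}}\Bigr)^2\in\mathbb R
\qquad(2\le k,l\le n).
\]
The first row, the first column and $\omega$ leave at most two values for each
other entry. On a face of the cube, the analogous condition is imposed around each
cycle of free entries. For $n=3$ the dimension drops from $9$ to $6$, and for
$n=10$ from $100$ to $20$. By Theorem 3 it cannot drop further.

The lower value in Theorem 2 also occurs. Take $2\times2$ lags with
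$q_{11},q_{22}\in[1,1.1]$ and $q_{12},q_{21}\in[1.2,1.3]$. The derivative of
$\arctan(\omega/q)$ with respect to $\ln q$ lies in $[-1/2,0)$. So
\[
0<\arg\frac{z_{11}z_{22}}{z_{12}z_{21}}\le\ln1.3<\frac\pi2
\]
for all $\omega>0$, and no interior point is aligned. Theorems 1 and 2 give
$\kappa=3$, whereas (\ref{lags}) has $\kappa=4$ for $n=2$.

\section{Discussions}

The tests of \cite{box,koka,kama,wang} are finite unions of polytopes. For
interval transfer matrices with fixed denominators, Theorem 3 shows that this form
costs nothing in the worst case. With uncertain denominators it can raise the
dimension from $2n$ to $n^2$.

Our results concern dimension and not running time. The set $T_*$ is spread over up
to $48^{pm}$ cells, and the set in Theorem 4 depends on a generic choice. The lower
bounds use resonant controllers, so a restricted class such as PID controllers may
admit smaller tests. We also do not give a rule that determines $\kappa$ within the
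range of Theorem 2 for every individual family.

\section{Conclusions}

For $n\times n$ strictly proper interval transfer matrices with $n\ge2$, the
worst-case testing dimension is $2n$, and it is $n^2$ for finite unions of
polytopes. Every robustly stabilizable family whose entries are all active needs
dimension at least $2n-1$. The $n$-dimensional criterion of \cite{wang} therefore
has no counterpart for any of these families, but a curved test of dimension at
most $2n$ is always available.

\end{document}
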